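\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, left=3cm, right=3cm, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\lopt}{\hat{\lambda}}
\newcommand{\Fopt}{\hat{F}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Optimal Restart Strategies for Optimization Algorithms\\ with Several Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how an algorithm should be restarted if its success requires \(d\) parameters, such as the population size and the number of generations, to reach unknown thresholds. A run costs the product of its parameters. For one parameter, doubling has a bounded relative loss. For \(d\geq 2\) no strategy has, and the smallest possible relative loss grows like \((\ln\Fopt)^{d-1}\), where \(\Fopt\) is the cost of the cheapest successful run. For two parameters the leading constant is determined exactly. It is \(3e^2/4\) among all deterministic strategies and \(2.1115\ldots\) among all randomized strategies, and both values are approached by a lattice that uses one third of a multiplicative grid. For many parameters it will be shown that log-uniform random search is optimal among all strategies up to a factor \(1+o(1)\), whereas deterministic strategies lose a factor \(d^{1+o(1)}\). Corresponding results hold if runs can be paused and resumed. Finally, the loss is bounded again if each failed run names one parameter that was too small. The optimal increase factor is then \(1+1/d\).
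\end{abstract}

\section{Introduction}

Many optimization algorithms succeed only if they are given enough resources, and the required amount is rarely known in advance. The usual remedy is to restart with more. In Evolution Strategies the population size is doubled after each failure \cite{AH05}. For the \((1+1)\)-EA the number of generations has been increased in the same manner \cite{J02}. For Las Vegas algorithms with an unknown runtime distribution, a logarithmic overhead is necessary and sufficient \cite{LSZ93}.

Sch\"onenberger and Beyer \cite{SB25} studied restarts in a threshold model, in which a run succeeds exactly if one parameter \(\lambda\) reaches an unknown value \(\lopt\). Of the strategy types they compared, only the multiplicative ones have a bounded relative loss. The best factor is 2, with relative loss 3. This model is also known as online bidding, where the optimal ratio of total to minimal cost is 4 for deterministic and \(e\) for randomized strategies \cite{CKNY08}. The case of one parameter is therefore settled.

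However, a run with population size \(\lambda\) and \(g\) generations costs \(\lambda g\) function evaluations. In \cite{SB25} the factor \(g\) is taken to be constant and is removed from the analysis. A user often knows neither the required population size nor the required number of generations, and there may be further unknowns, such as the number of resamplings on a noisy function. Restarting then becomes a search in a parameter space, a view taken experimentally in \cite{LSS12}. For unknown \(\lopt\) and \(\hat g\), the parallel-run scheme of Doerr \cite{D21} needs \(O(\lopt\hat g\log(\lopt\hat g))\) evaluations. The smart-restart scheme \cite{DZ20} avoids the logarithm if the ratio of the two unknowns is roughly known. Logarithmic overheads also arise in related search problems \cite{K09}, and their order is usually easy to find. The harder question is the one asked in \cite{SB25}: which strategy is optimal? To the best of our knowledge, it has not been answered for any \(d\geq2\).

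The present work answers this question for two parameters, and asymptotically for many. Let \(\Fopt\) be the cost of the cheapest successful run and let \(\kappa_d=d(e/d)^d\). The smallest possible relative loss, as \(\Fopt\to\infty\), is the following.
\begin{center}
\begin{tabular}{lll}
\hline
 & deterministic & randomized\\ \hline
two parameters & \(\frac34e^2\ln\Fopt\) & \(2.1115\ldots\ln\Fopt\)\\
two parameters, generations resumable & \(e\ln\Fopt\) & \(1.5441\ldots\ln\Fopt\)\\
three parameters, generations resumable & \(\frac38e^2\ln^2\Fopt\) & \(1.0557\ldots\ln^2\Fopt\)\\
\(d\) parameters, \(d\to\infty\) & \(d^{1+o(1)}\kappa_d\ln^{d-1}\Fopt\) & \((1+o(1))\kappa_d\ln^{d-1}\Fopt\)\\ \hline
\end{tabular}
\end{center}
The lower bounds hold for all strategies, not only within a strategy type. They imply that no scheme relying only on the threshold assumption can remove the logarithm from the bound in \cite{D21}. The best strategies change their character with \(d\). For two parameters they are lattices. For many parameters, independent random sampling is asymptotically optimal, while multiplicative grids lose an exponential factor. Random search has been preferred to grids before, on the grounds that only a few parameters matter \cite{BB12}. Here all parameters matter.

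The proofs turn a restart strategy into a weighted arrangement of simplices, and they use several ideas from discrete geometry. Coverings of the plane by translates of one triangle have density at least \(3/2\) \cite{J10}, and such coverings have been analyzed by cutting them into staircases \cite{SW14}. Here the triangles have arbitrary sizes, and for randomized strategies the covering problem is replaced by a location problem. The plan of combining a cell inequality, a count of corners and the exclusion of small cells from minimizers is that of the crystallization theorem in \cite{BPT14}. The deterministic bound for large \(d\) is a weighted form of the recent bound on the covering density of a simplex \cite{S26}, and is proved by the shaving argument of \cite{BC22}.

Section~\ref{sec:RS} defines the models and the strategy types. Section~\ref{sec:loss} computes the loss of these types and reduces the loss of an arbitrary strategy to a geometric problem. The optimal strategies are derived in Section~\ref{sec:opt}. Section~\ref{sec:end} summarizes the results and states what remains open.

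\section{Restart Strategies}\label{sec:RS}

Vectors are compared coordinatewise, and \(\exp\), \(\ln\) and rounding are applied coordinatewise. The sum \(|x|=x_1+\dots+x_d\), which may be negative, is called the \emph{level} of \(x\). Let \(Q=[0,\infty)^d\) and \(\mathbb N=\{1,2,\dots\}\).

An algorithm \(\mathbf A\) has a parameter vector \(\lambda\in\mathbb N^d\), and a run costs \(F(\lambda)=\lambda_1\cdots\lambda_d\). There is an unknown \(\lopt\in\mathbb N^d\) such that
\begin{align}\label{eq:cond}
\mathbf A(\lambda)\ \text{is successful}\quad\Longleftrightarrow\quad\lambda\geq\lopt .
\end{align}
Three models are considered.

In the \emph{basic model} a failed run reveals nothing but its failure. A restart strategy (RS) is thus a sequence \(\R=(\lambda^{(1)},\lambda^{(2)},\dots)\), which is executed up to the first success. A randomized RS is a random sequence. The minimal cost is \(\Fopt=F(\lopt)\). Here \(d\geq2\).

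In the \emph{resumable model} the number of generations is an additional parameter that need not be fixed in advance. Any number of runs can be started, paused and resumed. One generation of a run with parameters \(\lambda\) costs \(F(\lambda)\). A run with \(\lambda\geq\lopt\) succeeds on completing an unknown number \(\hat g\) of generations, and other runs never succeed. The minimal cost is \(\Fopt=F(\lopt)\hat g\). Here \(d\geq1\), and \(d=1\) is the setting of \cite{D21} with success probability one.

In both models, (\ref{eq:cond}) could be replaced by the weaker assumption that increasing a parameter never destroys success. The upper bounds below then apply with a cheapest successful parameter choice as the threshold, and the lower bounds apply because (\ref{eq:cond}) is a special case.

The \emph{diagnostic model} is the basic model, except that each failed run reveals one index \(i\) with \(\lambda_i<\lopt_i\). If there are several, an adversary chooses. This model is only used in Section~\ref{sec:diag}.

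Every locally finite set \(P\subset\mathbb R^d\) defines a strategy \(\R^P\). In the basic model, it executes the runs \(\lfloor e^p\rfloor\), \(p\in P\cap Q\), in the order of increasing level \(|p|\). In the resumable model, a clock \(L\) increases continuously, and the run \(\lfloor e^p\rfloor\) is kept at \(\lfloor e^{L-|p|}\rfloor\) generations. The following strategy types will be used.
\begin{itemize}
\item \emph{Periodic:} \(P\) is a finite union of cosets of \(a_1\mathbb Z\times\dots\times a_d\mathbb Z\). A single coset is a \emph{multiplicative grid} with factors \(\rho_i=e^{a_i}\).
\item \emph{Shifted periodic:} a periodic set \(P\) is replaced by \(P+U\), where \(U\) is uniform in \(\prod_i[0,a_i)\).
\item \emph{Random search:} \(P\) is a homogeneous Poisson process.
\end{itemize}

\section{The Loss Function}\label{sec:loss}

Let \(T\) be the total cost up to and including the first success. As in \cite{SB25}, the loss is \(T-\Fopt\) and the relative loss is \(\ell=T/\Fopt-1\). Let \(D\) be the number of unknown thresholds, so that \(D=d\) in the basic and \(D=d+1\) in the resumable model. The \emph{loss constant} of an RS is
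\begin{align}
K(\R)=\limsup_{\Fopt\to\infty}\frac{\E[\ell]}{(\ln\Fopt)^{D-1}},
\end{align}
where all thresholds are admitted in the upper limit. In the basic model, its infimum over all deterministic strategies is denoted by \(K_d\), and its infimum over all randomized strategies by \(\tilde K_d\). The corresponding numbers in the resumable model are \(K_d^{\rm r}\) and \(\tilde K_d^{\rm r}\).

The run \(\lfloor e^p\rfloor\) satisfies (\ref{eq:cond}) exactly if \(p\geq x:=\ln\lopt\). The loss of \(\R^P\) is therefore governed by the overshoot
\[
H(x)=\min\{|p-x| : p\in P,\ p\geq x\}.
\]

\subsection{The Loss Function for the Periodic Strategy Types}

\begin{theorem}\label{th:per}
Let \(P\) be periodic with \(n\) points per unit volume, and let \(\langle e^H\rangle\) be the mean of \(e^H\) over a period. In the basic model, if \(a_1/a_d\) is irrational, then
\begin{align}\label{eq:per}
K(\R^P)=\frac{n\sup e^H}{(d-1)!},\qquad K(\R^{P+U})=\frac{n\langle e^H\rangle}{(d-1)!}.
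\end{align}
In the resumable model, for any periods, these expressions with \(d!\) in place of \((d-1)!\) are upper bounds.
\end{theorem}

\begin{proof}
It holds, uniformly over all translates of \(P\), that
\begin{align}\label{eq:sum}
\sum_{p\in P\cap Q,\ |p|\leq t}e^{|p|}=\left(\frac{n}{(d-1)!}+o(1)\right)t^{d-1}e^t .
\end{align}
It suffices to show this for one coset. Fix \(p'=(p_1,\dots,p_{d-1})\geq0\) with \(|p'|\leq t\). The sum over \(p_d\) is geometric and equals \(e^{t-r}/(1-e^{-a_d})+O(e^{|p'|})\), where \(r\in[0,a_d)\) is the residue of \(t-|p|\) modulo \(a_d\). The error terms add up to \(O(t^{d-2}e^t)\). If \(p_1\) increases by \(a_1\), then \(r\) undergoes an irrational rotation. By Weyl's theorem, the mean of \(e^{-r}/(1-e^{-a_d})\) over a long row of consecutive values of \(p_1\) tends to \(1/a_d\), uniformly in the starting point. There are \((1+o(1))t^{d-1}/((d-1)!\,a_1\cdots a_{d-1})\) vectors \(p'\), and all but a fraction \(o(1)\) lie in long rows. This proves (\ref{eq:sum}).

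Rounding changes the sum by at most \(\sum_p\sum_ie^{|p|-p_i}=O(t^{d-2}e^t)\). By (\ref{eq:sum}), the runs of any single level contribute \(o(t^{d-1}e^t)\). The first success occurs at level \(t=|x|+H(x)\), and \(H\) is bounded. Hence
\[
T/\Fopt=\left(\frac{n}{(d-1)!}+o(1)\right)e^{H(x)}|x|^{d-1}.
\]
The function \(H\) is periodic and lower semicontinuous, and the points \(\ln\lopt\) become arbitrarily dense far from the boundary of \(Q\). This gives the first formula. Averaging over \(U\) gives the second.

In the resumable model, success occurs by the time \(L=\ln\Fopt+H(x)\). Up to then, each of the \((n+o(1))L^d/d!\) started runs has cost at most \(e^L\).
\end{proof}

Define
\begin{align}
c_1=\min_{a>0}\frac{e^a-1}{a^2}=1.5441\ldots,\qquad c_2=\min_{a>0}\frac{(e^a-1)^2(2e^a+1)}{9a^4}=2.1115\ldots
\end{align}
For a multiplicative grid, (\ref{eq:per}) yields
\begin{align}\label{eq:grid}
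K(\R^P)=\frac{\prod_i e^{a_i}/a_i}{(d-1)!}\geq\frac{e^d}{(d-1)!},\qquad
K(\R^{P+U})=\frac{\prod_i(e^{a_i}-1)/a_i^2}{(d-1)!}\geq\frac{c_1^d}{(d-1)!}.
\end{align}

\subsection{The Loss Function for Random Search}

\begin{theorem}\label{th:poi}
Let \(d\geq2\) and let \(P\) be a Poisson process of intensity \(n=d!/d^d\). Then \(K(\R^P)\) is finite, and in the basic model \(K(\R^P)\leq(1+o(1))\kappa_d\) as \(d\to\infty\). In the resumable model, \(K(\R^P)\leq(1+o(1))\kappa_d/d\).
\end{theorem}

\begin{proof}
The set \(\{p\geq x,\ |p-x|\leq h\}\) has volume \(h^d/d!\). Hence \(H(x)\) is distributed as \(dX^{1/d}\), where \(X\) is standard exponential. In particular, \(\E[H^de^H]<\infty\). Given \(H\), the points other than the minimizing one form a Poisson process of intensity \(n\) outside this set, taken with \(h=H\). With \(t=|x|+H\), it follows in the basic model that
\[
\E[T\mid H]\leq e^t+n\int_0^t\frac{s^{d-1}e^s}{(d-1)!}\,\mathrm ds\leq e^t\left(1+\frac{nt^{d-1}}{(d-1)!}\right).
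\]
Therefore
\[
K(\R^P)\leq\frac{n\,\E[e^H]}{(d-1)!}=\kappa_d\,\E\left[\exp\left(d(X^{1/d}-1)\right)\right].
\]
As \(d\to\infty\), the exponent decreases to \(\ln X\), so the expectation tends to \(\E[X]=1\). In the resumable model, \(\E[T\mid H]\leq e^L(1+nL^d/d!)\) with \(L=\ln\Fopt+H\), and the same calculation applies.
\end{proof}

\subsection{The Loss Function for Arbitrary Strategies}

A general RS need not be periodic or ordered by cost. The following notions cover all cases. A \emph{piece} is a pair \((p,t)\in\mathbb R^d\times\mathbb R\). It has \emph{height} \(h=|p|-t\), \emph{weight} \(w=e^h\) and simplex
\[
S(p,t)=\{x: x\leq p,\ |x|\geq t\}.
\]
The simplex has volume \(h_+^d/d!\), where \(h_+=\max\{h,0\}\). Let \(\Delta_L=\{x\in Q:|x|\leq L\}\) and \(V_L=\vol\Delta_L=L^d/d!\). For a finite family of pieces \((p_j,t_j)\), let
\begin{align}
W=\sum_jw_j,\qquad u(x)=\exp\left(\min\left(\{L\}\cup\{t_j:p_j\geq x\}\right)-|x|\right),\qquad\En=W+\int_Qu\,\mathrm dx .
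\end{align}
Define
\[
\gamma_d=\liminf_{L\to\infty}\frac{\inf W}{V_L},\qquad\tilde\gamma_d=\left(\liminf_{L\to\infty}\frac{\inf\En}{2V_L}\right)^2 .
\]
The first infimum is over the finite families whose simplices cover \(\Delta_L\). The second is over all finite families.

\begin{theorem}\label{th:red}
It holds that
\[
K_d\geq\frac{\gamma_d}{(d-1)!},\qquad\tilde K_d\geq\frac{\tilde\gamma_d}{(d-1)!},\qquad K^{\rm r}_d\geq\frac{\gamma_d}{d!},\qquad\tilde K^{\rm r}_d\geq\frac{\tilde\gamma_d}{d!}.
\]
\end{theorem}

\begin{proof}
Let \(K>K(\R)\) and \(\psi(t)=t^{D-1}e^t\). For a large fixed integer \(b\), consider the thresholds \(\lceil be^z\rceil\) with \(z\in[0,\infty)^D\). Their minimal cost lies between \(b^De^{|z|}\) and \((b+1)^De^{|z|}\). Divide all \(D\) parameters by \(b\) and all costs by \(b^D\). A run then succeeds exactly if the logarithm of its parameter vector is at least \(z\). The total cost \(T(z)\) is nondecreasing in \(z\). Hence, for \(b\) large enough, there is a constant \(z_0\) with
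\begin{align}\label{eq:ET}
\E[T(z)]\leq K\psi(\max\{|z|,z_0\}).
\end{align}
Fix \(\beta>0\) and define \(t(z)\) by \(\beta\psi(t(z))=T(z)\). Distinguishing whether \(t\geq|z|-\sqrt{|z|}\) or not gives \(e^{t-|z|}\leq(1+o(1))\psi(t)/\psi(|z|)+e^{-\sqrt{|z|}}\). Thus \(\E[e^{t(z)-|z|}]\) is bounded, and it is at most \(K/\beta+o(1)\) as \(|z|\to\infty\). The integral of \(e^{M-|z|}\) over \(|z|>M\) is \(O(M^{D-1})\). Consequently,
\begin{align}\label{eq:int}
\E\int_{[0,\infty)^D}e^{\min\{t(z),M\}-|z|}\,\mathrm dz\leq\left(\frac K\beta+o(1)\right)\frac{M^D}{D!}\qquad(M\to\infty).
\end{align}

\emph{Basic model.} Let \(e^{p_k}\) be the parameter vector of the \(k\)th run, let \(T_k\) be the cost of the first \(k\) runs, and let \(\beta\psi(t_k)=T_k\). The pieces \((p_k,t_k)\) with \(t_k\leq L\) have total weight
\[
W=\sum_k(T_k-T_{k-1})e^{-t_k}\leq\beta\int_0^L\psi'(t)e^{-t}\,\mathrm dt=\left(\beta(d-1)!+o(1)\right)V_L .
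\]
If \(\R\) is deterministic, take \(\beta=K\). By (\ref{eq:ET}), each \(x\in\Delta_L\) with \(|x|\geq z_0\) lies in the simplex of its first successful run. One more piece of fixed weight covers \(\Delta_{z_0}\). Hence \(\gamma_d\leq K(d-1)!\). If \(\R\) is randomized, then \(u\) is the integrand of (\ref{eq:int}) with \(M=L\). Hence \(2\sqrt{\tilde\gamma_d}\leq\beta(d-1)!+K/\beta\). Minimizing over \(\beta\) gives \(\tilde\gamma_d\leq K(d-1)!\).

\emph{Resumable model.} Stop the strategy when the budget \(\beta\psi(L)\) is exhausted. Represent a run with rescaled parameters \(e^p\) and rescaled number \(g>0\) of completed generations by the piece \((p,L-\ln g)\). Its weight is \(e^{-L}\) times the cost spent on it, so that \(W\leq\beta L^d=\beta\,d!\,V_L\). The threshold \(z=(x,y)\) has been reached exactly if some piece satisfies \(p_j\geq x\) and \(t_j\leq L-y\).

If \(\R\) is deterministic, take \(\beta=K\) and \(L\geq z_0\). All thresholds \((x,L-|x|)\) with \(x\in\Delta_L\) have been reached, so the simplices cover \(\Delta_L\). Hence \(\gamma_d\leq Kd!\). If \(\R\) is randomized, note that \(z\) has not been reached exactly if \(t(z)>L\). The function \(u\) of the family at budget \(\beta\psi(L)\) is therefore
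\[
u(x)=\int_0^\infty\mathbf 1\{t(x,y)>L\}\,e^{L-|x|-y}\,\mathrm dy .
\]
The integral of this over \(x\in Q\) and \(L\in[0,M]\) is at most the integral in (\ref{eq:int}). Since \(\int_0^MV_L\,\mathrm dL=M^D/D!\), it follows that \(2\sqrt{\tilde\gamma_d}\leq\beta\,d!+K/\beta\). Minimizing over \(\beta\) completes the proof.
\end{proof}

\section{The Optimal Relative Loss}\label{sec:opt}

\subsection{Staircases}

Let \(d=2\). A \emph{staircase with \(k\) steps} is a union of \(k\) rectangles \([0,b_i]\times[0,b'_i]\) with \(0<b_1<\dots<b_k\) and \(b'_1>\dots>b'_k>0\). Order a finite family of pieces with \(p_j\in Q\) by increasing \(t_j\), and define the \emph{cells}
\[
C_j=\{x\in Q: x\leq p_j,\ x\not\leq p_i\text{ for all }i<j\}.
\]
A piece whose cell has area zero can be deleted, which changes the other cells only by null sets. The next two theorems prepare the lower bounds.

\begin{theorem}\label{th:count}
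Suppose that all cells have positive area. Then \(p_j-C_j\) is, up to its boundary, a staircase. Its number of steps \(k_j\) satisfies \(\sum_j(k_j-2)\leq0\).
\end{theorem}

\begin{proof}
The cell is the rectangle \([0,p_j]\) with the earlier rectangles \([0,p_i]\) removed, so its reflection is a staircase. Two consecutive steps are separated by an inner corner. This corner is a point \(p_i\) in the interior of \([0,p_j]\) that is maximal among \(p_1,\dots,p_{j-1}\). From then on \(p_i\) is no longer maximal, so it is an inner corner of at most one cell. Hence \(\sum_j(k_j-1)\) is at most the number of pieces.
\end{proof}

An elementary fact will be used repeatedly. For \(\beta>e/2\), the function \(f_\beta(h)=e^h-\beta h^2\) has exactly one local minimum on \((0,\infty)\), at the root \(h_\beta>1\) of \(e^h=2\beta h\). Its value there is \(\beta h_\beta(2-h_\beta)\). Thus
\begin{align}\label{eq:f}
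\bar h>1\ \text{ and }\ e^{\bar h}>2\beta\bar h\quad\Longrightarrow\quad f_\beta(h_\beta)>\beta\bar h(2-\bar h).
\end{align}

\begin{theorem}\label{th:cell}
Let \(Y\) be a staircase with \(k\) steps and area \(A\).
\begin{enumerate}
\item[(a)] If \(Y\subset\Delta_h\) and \(e^h\geq27/26\), then \(e^h\geq\frac34e^2A-1.036\,(k-2)\).
\item[(b)] If \(J:=\int_Ye^{|v|}\,\mathrm dv\geq1/64\), then \(\sqrt J\geq\sqrt{c_2}\,A-0.1\,(k-2)\).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The set \(\Delta_h\setminus Y\) contains \(k+1\) right isosceles triangles whose legs \(b_1,b_2-b_1,\dots,h-b_k\) add up to \(h\). Their total area is at least \(h^2/(2(k+1))\), so that \(A\leq kh^2/(2(k+1))\). It therefore suffices to show \(f_\beta(h)\geq-1.036\,(k-2)\) for some \(\beta\geq3e^2k/(8(k+1))\). For \(k=2\) this is the inequality \(e^h\geq e^2h^2/4\). For the other \(k\), (\ref{eq:f}) gives the following bounds.
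\[
\begin{array}{c|ccccc}
k&1&3&4&5,6,7&\geq8\\ \hline
\beta&1.386&2.0782&2.217&2.425&2.771\\
\bar h&1.3&2.224&2.35&2.5&2.75\\
f_\beta(h_\beta)>&1.26&-1.036&-1.83&-3.04&-5.72
\end{array}
\]
It remains to check the left end of the range of \(h\). For \(k\geq3\) it suffices that \(f_\beta(0)=1\). For \(k=1\) it holds that \(f_\beta(\ln(27/26))>1.0364\).

(b) Among the staircases with area \(A\) and at most \(k\) steps, there is one that minimizes \(J\). Indeed, along a minimizing sequence the numbers \(b_i,b'_i\) can be assumed to converge in \([0,\infty]\). The area above level \(R\) is at most \(Je^{-R}\), so no area is lost in the limit. Fatou's lemma shows that the limit is a minimizer. Let it have \(k'\leq k\) steps.

Each of its \(2k'\) edges off the axes can be moved separately. By the Lagrange condition, \(e^{|v|}\) has the same mean on all these edges. Along an edge, the level runs through an interval at unit speed. The intervals of two consecutive edges share their upper or their lower endpoint. The mean of \(e^s\) over an interval is strictly increasing in each endpoint, so the two intervals coincide. Hence all edges have the same length \(a\), and
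\begin{align}\label{eq:reg}
A=\tfrac12k'(k'+1)a^2,\qquad J\geq1+k'e^{(k'+1)a}-(k'+1)e^{k'a}.
\end{align}
It suffices to prove \(\sqrt J\geq\sqrt{c_2}\,A-0.1\,(k'-2)\). Taking \(a=1\) in the definition of \(c_2\) shows that \(\sqrt{c_2}<c:=1.4532\).

For \(k'=1\), it holds that \(\sqrt J\geq\max\{1/8,\,e^a-1\}\). If \(a\leq1/8\), then \(1/8-ca^2>0.1\). If \(a\geq1/8\), then \(f_c(a)>1.1\), because \(f_c(1/8)>1.11\) and (\ref{eq:f}) with \(\bar h=1.45\) gives \(f_c(h_c)>1.15\).

For \(k'=2\), the bound in (\ref{eq:reg}) is \((e^a-1)^2(2e^a+1)\) and \(A=3a^2\). The claim is the definition of \(c_2\).

For \(k'=3\), (\ref{eq:reg}) is used. For \(k'\geq4\), write \(A=a^2/2\) instead. Then \(J\geq\int_{\Delta_a}e^{|v|}\,\mathrm dv=(a-1)e^a+1\). It therefore remains to show that
\[
G_3(a)=\frac{1+3e^{4a}-4e^{3a}}{(6ca^2-0.1)^2}\geq1,\qquad G_4(a)=\frac{(a-1)e^a+1}{(ca^2/2-0.2)^2}\geq1
\]
wherever the bracket in the denominator is positive. The numerators are power series with nonnegative coefficients, so they are log-convex in \(\ln a\). The brackets are log-concave in \(\ln a\). Hence \(G_3\) and \(G_4\) are convex in \(\ln a\). Their values, rounded to four decimals, are
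\[
\begin{array}{c|c|ccc}
&a_0&G(a_0/1.05)&G(a_0)&G(1.05\,a_0)\\ \hline
G_3&0.75&1.0122&1.0096&1.0132\\
G_4&2.7&1.0170&1.0122&1.0139
\end{array}
\]
Suppose that a convex function takes the values \(y_1\geq y_2\leq y_3\) at three equally spaced points. Then it is everywhere at least \(2y_2-\max\{y_1,y_3\}\). In both rows this number exceeds \(1.005\).
\end{proof}

\subsection{The Optimal Deterministic RS for Two Parameters}

For \(\rho_1=e^{a_1}>1\) and \(\rho_2=e^{a_2}>1\), let
\begin{align}\label{eq:lat}
\Lambda=\{(ia_1,ja_2): i,j\in\mathbb Z,\ i\equiv j\pmod 3\}.
\end{align}
The \(\R^\Lambda\)-RS thus tries the pairs \((\lfloor\rho_1^i\rfloor,\lfloor\rho_2^j\rfloor)\) with \(i,j\geq0\) and \(i\equiv j\pmod 3\), in the order of increasing \(\rho_1^i\rho_2^j\). Its density is \(n=1/(3a_1a_2)\). Round \(x\) up to the next grid point \((ia_1,ja_2)\). Exactly one of the index pairs \((i,j)\), \((i+1,j)\), \((i,j+1)\) belongs to \(\Lambda\), and each case occurs for one third of the grid points. Therefore
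\begin{align}\label{eq:latH}
n\sup e^H\leq\frac{\rho_1\rho_2\max\{\rho_1,\rho_2\}}{3a_1a_2},\qquad
n\langle e^H\rangle\leq\frac{(\rho_1-1)(\rho_2-1)(1+\rho_1+\rho_2)}{9a_1^2a_2^2}.
\end{align}

\begin{theorem}\label{th:det2}
It holds that \(\gamma_2\geq3e^2/4\) and \(K_2=3e^2/4=5.5417\ldots\) The value \(K_2\) is approached by the \(\R^\Lambda\)-RS if \(\rho_1,\rho_2\to e^{2/3}\) with \(a_1/a_2\) irrational.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:per} and (\ref{eq:latH}). By Theorem~\ref{th:red}, it remains to bound \(\gamma_2\).

Let \(L>\ln27\) and choose a covering of \(\Delta_L\) of minimal weight. It exists by compactness: only closed triangles meeting \(\Delta_L\) are needed, each has weight at least 1, and so a bound on \(W\) bounds their number, heights and positions. In a minimal covering every triangle meets \(\Delta_L\), so \(p_j\in Q\) and \(t_j\leq L\).

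A triangle of height \(h\) is covered by the three triangles of height \(2h/3\) at its vertices. Minimality gives \(w\leq3w^{2/3}\), that is, \(w\leq27\) for every piece. In particular, one triangle does not suffice. Since \(\Delta_L\) is connected, each triangle \(S\) then meets another triangle \(S'\). If \(z\in S\cap S'\), both lie in the Minkowski sum \(S+S'-z\), which is the triangle of a piece with height \(h+h'\). Minimality gives \(ww'\geq w+w'\). Hence \((w-1)(w'-1)\geq1\), and \(w\geq27/26\) for every piece.

Each cell lies in the triangle of its piece. To see this, let \(x\in C_j\). If \(|x|>L\), then \(|x|\geq t_j\). Otherwise \(x\) lies in some triangle \(S(p_i,t_i)\). The definition of \(C_j\) forces \(i\geq j\), and so \(|x|\geq t_i\geq t_j\).

The cells cover \(\Delta_L\). Delete the pieces whose cells have area zero. Theorems~\ref{th:cell}(a) and \ref{th:count} then give
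\[
W\geq\tfrac34e^2\sum_j\vol C_j-1.036\sum_j(k_j-2)\geq\tfrac34e^2V_L .\qedhere
\]
\end{proof}

Since \(e^{2/3}\approx1.948\), the optimal factor remains close to 2, but two thirds of the grid should be skipped. For example, \((\rho_1,\rho_2)=(2,1.9)\) has a loss constant below \(5.70\). The full grids in (\ref{eq:grid}) have at least \(e^2\approx7.39\).

\subsection{The Optimal Randomized RS for Two Parameters}

\begin{theorem}\label{th:rand2}
It holds that \(\tilde\gamma_2\geq c_2\) and \(\tilde K_2=c_2\). The value \(\tilde K_2\) is approached by the \(\R^{\Lambda+U}\)-RS if \(a_1/a_2\) is irrational and \(a_1,a_2\) tend to the minimizer in the definition of \(c_2\). This corresponds to \(\rho_1,\rho_2\approx2.708\).
\end{theorem}

\begin{proof}
The upper bound follows again from Theorem~\ref{th:per} and (\ref{eq:latH}), and it remains to bound \(\tilde\gamma_2\). Consider
\[
\En'=W+\int_Q\min\{9,u\}\,\mathrm dx\leq\En .
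\]
Pieces with \(p\notin Q\) or \(t\geq L\) do not affect \(u\). Pieces with \(w\leq1/9\) do not affect \(\min\{9,u\}\), because \(e^{t-|x|}\geq1/w\) for \(x\leq p\). For the remaining pieces, a bound on \(\En'\) bounds their number and confines them to a compact set. By dominated convergence, \(\En'\) is continuous in the pieces. Hence a minimizing family exists. In this family all pieces have \(p_j\in Q\), \(t_j<L\) and a cell of positive area.

First, \(u\leq8\) on \(Q\). Suppose that \(u_0=\min\{9,u(x)\}>8\). The definition of \(u\) implies \(\min\{9,u(x+v)\}\geq u_0e^{-|v|}\) for \(v\geq0\). Add the piece with \(p=x+(\ln2,\ln2)\) and \(t=|p|\), which has weight 1. Afterwards \(u(x+v)\leq4e^{-|v|}\) for \(v\in[0,\ln2]^2\). The integral of \(e^{-|v|}\) over this square is \(1/4\). So the integral in \(\En'\) drops by at least \((u_0-4)/4>1\), which contradicts minimality.

Outside the cells, \(u=e^{L-|x|}\). The cells therefore cover all \(x\in Q\) with \(|x|<L-\ln8\). On \(C_j\) it holds that \(u=e^{|p_j-x|}/w_j\), so \(w_j\geq1/8\). The piece and its cell contribute \(w_j+J_j/w_j\) to \(\En'\), where \(J_j=\int_{C_j}e^{|p_j-x|}\,\mathrm dx\). If \(t_j\) is varied, the same formulas with the old cells still bound \(\En'\) from above. Minimality thus forces \(w_j=\sqrt{J_j}\), and hence \(J_j\geq1/64\). Theorems~\ref{th:cell}(b) and \ref{th:count} now give
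\[
\En'\geq2\sum_j\sqrt{J_j}\geq2\sqrt{c_2}\sum_j\vol C_j-0.2\sum_j(k_j-2)\geq2\sqrt{c_2}\,V_{L-\ln8}.\qedhere
\]
\end{proof}

\subsection{The Optimal RS for Many Parameters}

Let \(\sigma_d=d!\,(e/d)^d=(d-1)!\,\kappa_d\), so that \(\sigma_d\sim\sqrt{2\pi d}\). Maximizing \(h^de^{-h}\) shows that
\begin{align}\label{eq:vol}
h_+^d/d!\leq e^h/\sigma_d\qquad\text{for all }h\in\mathbb R .
\end{align}
If simplices of the best height could tile space, the loss constant would be \(\kappa_d\) even for deterministic strategies. Random search reaches this value asymptotically by Theorem~\ref{th:poi}. A better strategy would have to make its runs overlap less than independent ones do. The next proof shows that this is impossible in high dimensions. It uses Harris' inequality \cite{H60}: for increasing events under a product measure, the probability of their intersection is at least the product of their probabilities.

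\begin{theorem}\label{th:many}
As \(d\to\infty\), it holds that \(\tilde\gamma_d\geq(1-O(d^{-1/2}\ln^{3/2}d))\,\sigma_d\) and
\[
\tilde K_d=(1+o(1))\,\kappa_d .
\]
Random search is therefore optimal among all strategies up to a factor \(1+o(1)\).
\end{theorem}

\begin{proof}
By Theorems~\ref{th:poi} and \ref{th:red}, only the bound on \(\tilde\gamma_d\) is needed. Put
\[
\delta=\frac{4\ln d}{d},\qquad s=2\delta\sqrt{d\ln d},\qquad\eta=s+\frac{d\delta^2}2=O(d^{-1/2}\ln^{3/2}d).
\]
Let \(\xi,\xi'\) be independent and uniform in \(\{-\delta,\delta\}^d\), and let \(\xi\vee\xi'\) be their coordinatewise maximum. Each coordinate of \(\xi\vee\xi'\) has mean \(\delta/2\). Hoeffding's inequality and Hoeffding's lemma give
\begin{align}\label{eq:hoef}
\Pr[|\xi|>s]\leq d^{-2},\qquad\E[e^{-|\xi|}]\leq e^{d\delta^2/2},\qquad\E[e^{-|\xi\vee\xi'|}]\leq d^{-2}e^{d\delta^2/2}.
\end{align}
Let \(v_0=\sigma_d\,d\ln d\), and let \(\Delta'\) be the set of \(x\) with all \(x_i\geq\delta\) and \(|x|<L-d\delta-\ln v_0\). Its volume is \(V'=(1-o(1))V_L\) as \(L\to\infty\).

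Fix a finite family of pieces and \(0<v\leq v_0\). Call a piece \emph{relevant} for \(x\) if \(t_j\leq|x|+s+\ln v\). Let \(q_j(x)=\Pr[x+\xi\leq p_j]\) for relevant pieces, and \(q_j(x)=0\) otherwise. If \(x\in\Delta'\), \(|\xi|\leq s\) and \(x+\xi\not\leq p_j\) for all relevant pieces, then \(x+\xi\in Q\) and \(u(x+\xi)>v\). The events \(x+\xi\not\leq p_j\) are increasing in \(\xi\). Harris' inequality and \(0\leq e^{-q}-(1-q)\leq q^2/2\) yield
\begin{align}\label{eq:har}
\Pr[u(x+\xi)>v]\geq\prod_j(1-q_j)-d^{-2}\geq\exp\Big(-\sum_jq_j\Big)-\frac12\sum_jq_j^2-d^{-2}.
\end{align}
For given \(\xi\), the points \(x\leq p_j-\xi\) for which the piece is relevant form a simplex of height \(h_j+s+\ln v-|\xi|\). For \(q_j^2\) the same holds with \(\xi\vee\xi'\) in place of \(\xi\). By (\ref{eq:vol}) and (\ref{eq:hoef}),
\[
\int q_j\,\mathrm dx\leq\frac{e^\eta vw_j}{\sigma_d},\qquad\int q_j^2\,\mathrm dx\leq\frac{e^\eta vw_j}{d^2\sigma_d}.
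\]
Let \(\omega=W/V'+1/d\) and \(m=e^\eta\omega/\sigma_d\). Integrating (\ref{eq:har}) over \(\Delta'\) and applying Jensen's inequality gives
\[
\vol\{y\in Q:u(y)>v\}\geq V'\left(e^{-mv}-d^{-2}(1+mv/2)\right).
\]
Since \((\ln d)/m\leq v_0\), this can be integrated over \(0<v<(\ln d)/m\). The result is \(\int_Qu\geq(1-O(1/d))V'/m\). Therefore
\[
\frac{\En}{V'}\geq\omega-\frac1d+\left(1-O(1/d)\right)\frac{\sigma_de^{-\eta}}{\omega}\geq2\sqrt{\sigma_d}\,(1-O(\eta)),
\]
uniformly over all families.
\end{proof}

By (\ref{eq:grid}), randomly shifted grids are worse than the optimum by a factor of at least \((1-o(1))c_1^d/\sqrt{2\pi d}\). Deterministic strategies lose a factor that is nearly linear in \(d\). For the upper bound, Rogers' theorem \cite{R57} is used: for \(d\geq3\), space can be covered by translates of any convex body with density at most \(\theta_d=d\ln d+d\ln\ln d+5d\).

\begin{theorem}\label{th:detd}
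For all \(d\geq1\) it holds that \(\gamma_d\geq d!\,e^d/(d+1)^{d-1}\). For \(d\geq3\),
\[
\frac{d+1}{e}\,\kappa_d\leq K_d\leq\theta_d\,\kappa_d .
\]
\end{theorem}

\begin{proof}
Consider a family covering \(\Delta_L\), and let
\[
m_j(x)=\left(\min\{p_{j,1}-x_1,\dots,p_{j,d}-x_d,\ |x|+1-t_j\}\right)_+ .
\]
Then \(\sum_jm_j(x)\geq1\) for all \(x\in\Delta_{L-1}\). Otherwise, assign each piece to one of the \(d+1\) positions at which its minimum is attained. Choose positive numbers \(\delta_1,\dots,\delta_{d+1}\) with sum 1 such that \(\delta_i>m_j(x)\) for all pieces assigned to \(i\). Let \(y=x+(\delta_1,\dots,\delta_d)\in\Delta_L\). A piece assigned to \(i\leq d\) has \(p_{j,i}<y_i\). A piece assigned to \(d+1\) has \(t_j>|x|+1-\delta_{d+1}=|y|\). So \(y\) is not covered, a contradiction.

The set \(\{m_j>r\}\) is a simplex of height \(h_j+1-(d+1)r\). Hence
\[
V_{L-1}\leq\sum_j\int m_j\,\mathrm dx=\sum_j\frac{(h_j+1)_+^{d+1}}{(d+1)^2\,d!}\leq\frac{(d+1)^{d-1}}{e^d\,d!}\,W,
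\]
where \(a^{d+1}\leq((d+1)/e)^{d+1}e^a\) was used. This proves the bound on \(\gamma_d\). Theorem~\ref{th:red} gives \(K_d\geq\kappa_d(d+1)(1+1/d)^{-d}\geq\kappa_d(d+1)/e\).

For the upper bound, take Rogers' covering by translates of \(S(0,-d)\), which has volume \(d^d/d!\). Keep the translates that meet a large box with irrational side ratio \(a_1/a_d\), and repeat them periodically. For any \(\varepsilon>0\) this gives a periodic \(P\) with \(H\leq d\) and \(n\leq(\theta_d+\varepsilon)d!/d^d\). Theorem~\ref{th:per} gives \(K(\R^P)\leq(\theta_d+\varepsilon)\kappa_d\).
\end{proof}

\subsection{The Optimal RS for Resumable Runs}

\begin{theorem}\label{th:res}
In the resumable model,
\[
K_1^{\rm r}=e,\qquad\tilde K_1^{\rm r}=c_1,\qquad K_2^{\rm r}=\tfrac38e^2,\qquad\tilde K_2^{\rm r}=\tfrac12c_2 .
\]
Furthermore, \(\tilde K_d^{\rm r}=(1+o(1))\kappa_d/d\) as \(d\to\infty\), and \((d+1)\kappa_d/e\leq dK_d^{\rm r}\leq\theta_d\kappa_d\) for \(d\geq3\).
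\end{theorem}

\begin{proof}
For \(d\geq2\), the lower bounds follow from Theorem~\ref{th:red} and the bounds on \(\gamma_d\) and \(\tilde\gamma_d\) in Theorems~\ref{th:det2}--\ref{th:detd}. The upper bounds follow from the resumable parts of Theorems~\ref{th:per} and \ref{th:poi}, applied to the same sets \(P\) as before.

For \(d=1\), take \(P=a\mathbb Z\). Theorem~\ref{th:per} gives the upper bounds \(e^a/a\) and \((e^a-1)/a^2\), whose minima are \(e\) and \(c_1\). Theorem~\ref{th:detd} gives \(\gamma_1\geq e\). To bound \(\tilde\gamma_1\), delete the pieces with \(p<0\) or \(t>L\) and form the cells as before. A nonempty cell is an interval with right endpoint \(p_j\). If its length is \(a\), then the piece and its cell contribute
\[
w+(e^a-1)/w\geq2\sqrt{e^a-1}\geq2\sqrt{c_1}\,a
\]
to \(\En\). If the cells have total length \(A\), the rest of \(Q\) contributes \(e^{L-A}\geq e\,(L-A)_+\geq2\sqrt{c_1}\,(L-A)_+\). Hence \(\En\geq2\sqrt{c_1}\,L\) and \(\tilde\gamma_1\geq c_1\).
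\end{proof}

For an unknown population size and an unknown number of generations, an optimal deterministic scheme is thus to keep populations of sizes \(\lfloor e^j\rfloor\) alive and to share the evaluations equally among them. With a random shift, the optimal factor between the sizes is about \(4.92\).

\subsection{The Optimal RS in the Diagnostic Model}\label{sec:diag}

An algorithm can sometimes tell why it failed, for example whether it ran out of generations or converged prematurely. If this information is reliable, the logarithms disappear. The constant below also occurs in contract scheduling for \(d\) problems \cite{ZCC03}.

\begin{theorem}
Let \(C^*=(d+1)^{d+1}/d^d\). In the diagnostic model, the smallest value of \(\limsup_{\Fopt\to\infty}\ell\) over all deterministic strategies is \(C^*-1\). It is attained by multiplying the reported parameter by \(\rho=1+1/d\).
\end{theorem}

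\begin{proof}
Note that \(C^*=\min_{r>1}r^{d+1}/(r-1)\), with the minimum at \(r=\rho\). Use the parameters \(\lambda_i=\lfloor\rho^{n_i}\rfloor\), start with all \(n_i=0\), and increase \(n_i\) by one whenever \(i\) is reported. Then \(\rho^{n_i}\leq\rho\lopt_i\) holds throughout. The run after \(k\) failures costs at most \(\rho^k\), and \(\rho^k\leq\rho^d\Fopt\). Hence \(T\leq\rho^{d+1}\Fopt/(\rho-1)=C^*\Fopt\).

Conversely, suppose that \(T\leq C\Fopt\) for all large \(\Fopt\), where \(C<C^*\). The adversary keeps an integer vector \(b\), initially \((B,\dots,B)\) with \(B\) large. It answers a run \(\lambda\) with an index \(i\) that minimizes \(\lambda_i/b_i\), and replaces \(b_i\) by \(\max\{b_i,\lambda_i+1\}\). At any time, \(\lopt=b\) is consistent with all answers so far.

Let \(s\) be the cost so far divided by \(F(b)\). For the next run \(\lambda\), let \(r=\min_i\lambda_i/b_i\). Consistency of \(\lopt=b\) implies \(s+F(\lambda)/F(b)\leq C\), and so \(s+r^d\leq C\). If \(r<1\), then \(b\) is unchanged and \(s\) grows by at least \(1/F(b)\). This can happen only finitely often in a row. If \(r\geq1\), the new value of \(s\) is at least
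\[
\frac{s+r^d}{r+1/B}\geq s+r^d-C\left(1-\frac1r\right)-\frac CB\geq s+\left(1-\frac C{C^*}\right)-\frac CB,
\]
because \(1-1/r\leq r^d/C^*\). For large \(B\) this is a fixed positive increase, and it occurs infinitely often. That contradicts \(s\leq C\).
\end{proof}

For \(d=1\) one recovers the factor 2 and the relative loss 3 of \cite{SB25,CKNY08}. For \(d=2\) the factor is \(3/2\) and the relative loss is \(23/4\).

\section{Conclusion and Outlook}\label{sec:end}

The bounded loss of multiplicative restarts is special to a single unknown threshold. Without diagnostic information, each further unknown costs a factor of order \(\ln\Fopt\), whether or not runs can be resumed. For two parameters, the lattice (\ref{eq:lat}) approaches the optimal loss among all deterministic strategies and, after a random shift, among all randomized ones. For many parameters, no strategy improves on log-uniform random search by more than a factor \(1+o(1)\).

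These results are asymptotic. The limit \(\Fopt\to\infty\) is taken first, and the limit \(d\to\infty\), where it occurs, second. As in \cite{SB25}, the monotone success condition is an assumption of the model.

The exact values of \(K_d\) and \(\tilde K_d\) remain open for fixed \(d\geq3\). In the deterministic case, a factor of order \(\ln d\) separates the bounds of Theorem~\ref{th:detd}. The same factor is unresolved for the covering density of a simplex \cite{S26}. It would also be of interest to determine the optimal loss when the diagnosis of a failed run can be wrong, since this lies between the basic and the diagnostic model.

\end{document}
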